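# A Short Proof of the Regret Bound for Doubly Regularized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly regularized Markov decision processes (MDPs) penalize both the agent's policy and an adversary's change of the dynamics. The main theorem of He, Liu & Xu (2026) bounds the regret of optimistic value iteration in the tabular model, for three divergences and three policy regularizers. We give a short proof that covers all cases and uses Hoeffding's inequality as its only external result. Instead of the regret, we bound the sum of the *squared* suboptimality gaps. The change of measure then takes one line, and exploration is controlled by a single potential, the reciprocal of a product of visit counts. We obtain the original bounds without their lower-order terms. We also show that the published truncation level must be corrected for the two entropy regularizers.

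## 1. Introduction

In online robust reinforcement learning, an agent collects data under nominal dynamics but is evaluated under adversarial ones. He et al. (2025) measured this mismatch by a visitation ratio $C_{vr}$. He, Liu & Xu (2026), cited below as HLX, added a policy regularizer and proposed the algorithm RSPVI. Their main result, Theorem 5.4, bounds its tabular regret over $K$ episodes, with a leading term proportional to $\sqrt{C_{vr}K}$. This is the theorem we reprove. We do not treat their extension to linear MDPs.

For each divergence, the proof in HLX imports a duality formula and proves an optimism lemma and an error lemma. The $\chi^2$ case adds a covering argument. The central step, summing the exploration bonuses under the adversary's dynamics, is imported from He et al. (2025, Lemmas C.4 and C.9).

This paper makes three contributions.

- **A direct exploration argument.** We square each gap before changing measure. The resulting quantity is bounded by the expected relative decrease of an explicit potential, and Markov's inequality finishes the proof. This replaces the imported summation lemmas.
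- **One proof for all settings.** The divergence enters through one Lipschitz constant, and the policy regularizer cancels. No covering is needed. The dynamic programming principle and the three duality formulas are proved here as well.
- **A slightly stronger, corrected statement.** The term linear in $C_{vr}$ disappears. The truncation at $H-h+1$ in HLX can cause linear regret with Shannon or Tsallis entropy. Our theorem covers that truncation whenever it is an upper bound on the optimal $Q$-function, as their proof requires, and a corrected truncation in all cases.

**Notations** Let $[H]=\{1,\dots,H\}$, and let $\Delta(\mathcal S)$ be the probability simplex on $\mathcal S$. We write $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1=\max_{U\subseteq\mathcal S}(p(U)-p'(U))$. The divergences $\mathrm{KL}(P\|p)$ and $\chi^2(P\|p)$ are infinite unless $P\ll p$. With $\operatorname{osc}(g)=\max g-\min g$, we have
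$$
|\mathbb E_p g-\mathbb E_{p'}g|\le \operatorname{osc}(g)\,\mathrm{TV}(p,p').\tag{1.1}
$$
Inequalities between functions are pointwise, and $\widetilde{\mathcal O}$ suppresses logarithmic factors.

## 2. Most Related Work

**Online Robust and Risk-Sensitive MDPs** The closest works are HLX and He et al. (2025), from which we take the model, algorithm and assumption. We also keep their use of optimism followed by a recursion along the worst-case transitions, which adapts the scheme of Azar et al. (2017). Ghosh et al. (2025) study divergence constraints rather than penalties.

Divergence penalties are dual to optimized certainty equivalents (Ben-Tal & Teboulle, 2007). For these, Xu et al. (2023) bound the expected regret by a change of measure. Liang & Luo (2023) obtain high-probability bounds by combining Lipschitz continuity of the backup with concentration of the empirical transitions, and we use the same idea. Both bounds involve products of per-step constants in place of $C_{vr}$.

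**Summing Exploration Bonuses** A common method compares each visit count with its cumulative visitation probability (Dann et al., 2017, Lemma F.4). That comparison is informative only after a burn-in period, which must be handled separately. We use an exponential supermartingale too, but apply it to all counts at once. Our potential is the reciprocal of the determinant potential of Abbasi-Yadkori et al. (2011) for one-hot features. Changing measure on squared errors is a familiar device; see Xie et al. (2022).

## 3. Preliminaries

**Doubly Regularized MDP** There are $S$ states, $A$ actions, a horizon $H$ and a fixed initial state $s_1$. We abbreviate $x=(s,a)$. The rewards $r_h(x)\in[0,1]$ are deterministic, and the nominal transitions are $P_h^o(x)\in\Delta(\mathcal S)$. Fix $\beta>0$ and $\mathrm D\in\{\mathrm{TV},\mathrm{KL},\chi^2\}$.

The policy regularizer $\Omega_s:\Delta(\mathcal A)\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, with a minimum value $-c\le 0$ that does not depend on $s$. The three choices in HLX, with weight $\eta>0$, are as follows.

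| Regularizer | $\Omega_s(\mu)$ | $c$ |
|---|---|---|
| Negative Shannon entropy | $\eta\sum_a\mu(a)\ln\mu(a)$ | $\eta\ln A$ |
| KL to a fixed policy $\widetilde\pi$ | $\eta\,\mathrm{KL}(\mu\Vert\widetilde\pi(s))$ | $0$ |
| Negative Tsallis entropy | $\frac\eta2(\sum_a\mu(a)^2-1)$ | $\frac\eta2(1-1/A)$ |

For a Markov policy $\pi$ with finite penalties, let
$$
V_h^\pi(s)=\inf_P\mathbb E_{\pi,P}\Big[\sum_{t=h}^H\Big(r_t(x_t)+\beta\mathrm D(P_t(x_t)\|P^o_t(x_t))-\Omega_{s_t}(\pi_t(s_t))\Big)\,\Big|\,s_h=s\Big],
$$
where $P$ ranges over sequences of transition kernels. Define $Q_h^\pi(x)$ in the same way, conditioning on $x_h=x$ and omitting the policy penalty at step $h$. Let $V_h^*$ and $Q_h^*$ be the suprema over $\pi$.

**Dynamic Programming Principle** For $p\in\Delta(\mathcal S)$ and $v\in\mathbb R^{\mathcal S}$, set
$$
\rho_p(v)=\min_{P\in\Delta(\mathcal S)}\big\{\mathbb E_Pv+\beta\mathrm D(P\|p)\big\},\qquad (T_hv)(x)=r_h(x)+\rho_{P_h^o(x)}(v).\tag{3.1}
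$$
The minimum exists by compactness. The map $\rho_p$ is monotone, vanishes at $0$, and satisfies $\rho_p(v+t)=\rho_p(v)+t$ for constants $t$.

**Proposition 3.1.** For every policy $\pi$, with $V^\pi_{H+1}=0$,
$$
Q_h^\pi=T_hV_{h+1}^\pi,\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(s)}Q_h^\pi(s,a)-\Omega_s(\pi_h(s)).
$$

**Learning Goal** In episode $k$, the agent runs a policy $\pi^k$ under $P^o$. We write
$$
\mathrm{gap}_k=V_1^*(s_1)-V_1^{\pi^k}(s_1)\ge0,\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{gap}_k.
$$

## 4. Algorithm

We restate RSPVI with its bonuses $b_h^k$ and truncation levels $M_h$ as parameters.

> **Algorithm 1** (RSPVI). For $k=1,\dots,K$:
> 1. Set $V_{H+1}^k=0$.
> 2. For $h=H,\dots,1$, compute $Q_h^k$ by (4.1), then $V_h^k$ and $\pi_h^k$ by (4.4).
> 3. Run $\pi^k$ for one episode and update the model.

### 4.1. Model Estimation

Let $n_h^k(x)$ count the visits to $x$ at step $h$ in the first $k$ episodes. If $n_h^{k-1}(x)\ge1$, then $r_h(x)$ is known, and $\widehat P_h^k(x)$ denotes the empirical distribution of the next states seen on those visits.

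### 4.2. $Q$-function Estimation

The optimistic estimate is
$$
Q_h^k(x)=\begin{cases}\min\big\{r_h(x)+\rho_{\widehat P_h^k(x)}(V_{h+1}^k)+b_h^k(x),\ M_h\big\}&\text{if }n_h^{k-1}(x)\ge1,\\ M_h&\text{otherwise.}\end{cases}\tag{4.1}
$$
HLX evaluate $\rho$ by closed forms, which we verify in Lemma A.1. At unvisited pairs their formulas also return the truncation level, since the backup is nonnegative and the bonus exceeds $H$.

**Bonuses** Let $\iota=\ln(2SAHK/\delta)$ and $\iota'=\ln(48SAH^3K^2/\delta)$, and write $n=\max\{n_h^{k-1}(x),1\}$. The table defines a constant $L\ge H$ and lists the bonuses of HLX.

| $\mathrm D$ | $L$ | Bonus in HLX | $B$ |
|---|---|---|---|
| TV | $H$ | $2H\sqrt{2S\iota/n}$ | $\widetilde{\mathcal O}(H\sqrt S)$ |
| KL | $\beta e^{H/\beta}$ | $(1+\beta e^{H/\beta}\sqrt S)\sqrt{2\iota/n}$ | $\widetilde{\mathcal O}(1+\beta e^{H/\beta}\sqrt S)$ |
| $\chi^2$ | $H+\frac{H^2}{4\beta}$ | $(2+\frac{3H}{4\beta})HS\sqrt{2\iota'/n}+\frac{1+4\beta}{4\beta K}$ | $\widetilde{\mathcal O}((1+\frac H\beta)HS)$ |

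We allow any bonus that is a function of $n$ and satisfies
$$
L\sqrt{\frac{S\iota}{2n}}\le b_h^k(x)\le\frac B{\sqrt n}.\tag{4.2}
$$
The listed bonuses do so with the listed $B$. In the last row, use $1/K\le1/\sqrt n$.

**Truncation** We require
$$
\max_xQ_h^*(x)\le M_h\le H+(H-h)c.\tag{4.3}
$$
Taking $P=P^o$ in the definition of $Q_h^\pi$ shows that $M_h=H-h+1+(H-h)c$ always qualifies. The choice $M_h=H-h+1$ of HLX qualifies exactly when $Q_h^*\le H-h+1$. This is automatic when $c=0$.

### 4.3. Policy Update

Set
$$
V_h^k(s)=\max_{\mu\in\Delta(\mathcal A)}\big\{\mathbb E_{a\sim\mu}Q_h^k(s,a)-\Omega_s(\mu)\big\},\tag{4.4}
$$
and let $\pi_h^k(s)$ be a maximizer. Its explicit form plays no role in the analysis.

## 5. Theoretical Results

We first recall the condition of He et al. (2025) that HLX assume.

**Definition 5.1** (Worst-case transitions and visitation measures). Let $P_h^{w,\pi}(x)$ be a minimizer in (3.1) for $p=P_h^o(x)$ and $v=V_{h+1}^\pi$. Let $\mathrm d_h^\pi$ and $\mathrm q_h^\pi$ be the laws of $s_h$ when $\pi$ is run from $s_1$ under $P^o$ and $P^{w,\pi}$, respectively.

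**Assumption 5.2** (Bounded visitation ratio). There is a finite $C_{vr}$ such that $\mathrm q_h^\pi\le C_{vr}\,\mathrm d_h^\pi$ for all $\pi$ and $h$.

We use the same symbols for the laws of $(s_h,a_h)$. They obey the same inequality, because both draw $a_h$ from $\pi_h(s_h)$.

**Theorem 5.3** (Tabular regret bounds). Let $\delta\in(0,1/2)$, and suppose that Assumption 5.2, (4.2) and (4.3) hold. With probability at least $1-2\delta$, Algorithm 1 satisfies
$$
\sum_{k=1}^K\mathrm{gap}_k^2\le12\,C_{vr}B^2H^2SA\,\iota
\qquad\text{and}\qquad
\mathrm{Regret}(K)\le BH\sqrt{12\,C_{vr}SAK\iota}.\tag{5.1}
$$
In particular, with the bonuses of HLX,
$$
\mathrm{Regret}(K)=\begin{cases}
\widetilde{\mathcal O}\big(SH^2\sqrt{C_{vr}AK}\big)&(\mathrm{TV}),\\[2pt]
\widetilde{\mathcal O}\big((1+\beta e^{H/\beta}\sqrt S)\,H\sqrt{C_{vr}SAK}\big)&(\mathrm{KL}),\\[2pt]
\widetilde{\mathcal O}\big((1+H/\beta)\,S^{3/2}H^2\sqrt{C_{vr}AK}\big)&(\chi^2).
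\end{cases}
$$

These are the bounds of Theorem 5.4 in HLX with the terms linear in $C_{vr}$ removed. Using the smallest bonus allowed by (4.2) saves a further factor $\sqrt S$ in the $\chi^2$ case.

The optimism proofs in HLX rely on $Q_h^\pi\le H-h+1$. This can fail when $c>0$, since entropy then adds to the return. The next result shows that the truncation itself must be changed.

**Proposition 5.4.** Take the Shannon or Tsallis regularizer with any $\eta>0$, any of the three divergences, and any nonnegative bonuses. There is an MDP with $S=1$, $A=H=2$ and $C_{vr}=1$ on which Algorithm 1 with $M_h=H-h+1$ has regret linear in $K$.

Raising $M_h$ by $(H-h)c$ repairs this at no cost in the bound. Equivalently, one can keep $M_h=H-h+1$ and add the constant $c$ to the regularizer, which changes no policy's suboptimality.

## 6. Conclusion

The tabular regret bound for doubly regularized MDPs follows from three facts. The robust backup is Lipschitz in the nominal distribution, empirical distributions concentrate, and a product of visit counts grows at most polynomially in $K$. Working with squared gaps connects the last fact to the adversary's dynamics in a single step.

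## A. Proofs of the Results

### A.1. Proof of the Dynamic Programming Principle

*Proof of Proposition 3.1.* This is the usual rectangularity argument (Iyengar, 2005). Let $(\bar Q,\bar V)$ solve the stated recursion. For fixed kernels $P$, the expected penalized returns satisfy the same recursion with $P_h(x)$ substituted for the minimizer in (3.1). By backward induction they are at least $(\bar Q,\bar V)$. Equality holds when every $P_h(x)$ is a minimizer for $\bar V_{h+1}$. Hence the infima over $P$ equal $(\bar Q,\bar V)$. $\square$

### A.2. Proof of the Main Result

We use three lemmas, all proved in Section A.3.

**Lemma A.1** (Robust backup). If $\operatorname{osc}(v)\le H$, then
$$
\rho_p(v)=\begin{cases}
\mathbb E_p\min\{v,\ \min v+\beta\}&(\mathrm{TV}),\\
-\beta\ln\mathbb E_pe^{-v/\beta}&(\mathrm{KL}),\\
\max_{\lambda\in[0,H]^{\mathcal S}}\big\{\mathbb E_p[v-\lambda]-\frac1{4\beta}\mathrm{Var}_p(v-\lambda)\big\}&(\chi^2),
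\end{cases}
$$
and $|\rho_p(v)-\rho_{p'}(v)|\le L\,\mathrm{TV}(p,p')$ for all $p,p'\in\Delta(\mathcal S)$.

**Lemma A.2** (Concentration). With probability at least $1-\delta$, for all $(k,h,x)$ with $n=n_h^{k-1}(x)\ge1$,
$$
\mathrm{TV}\big(\widehat P_h^k(x),P_h^o(x)\big)\le\sqrt{S\iota/(2n)}.
$$

**Lemma A.3** (Count potential). Let
$$
y_h^k=\sum_x\frac{\mathrm d_h^{\pi^k}(x)}{n_h^{k-1}(x)+2}.
$$
With probability at least $1-\delta$, we have $\sum_{k=1}^Ky_h^k\le SA\,\iota$ for every $h$.

*Proof of Theorem 5.3.* We may assume $c=0$. Indeed, adding $c$ to $\Omega$ and subtracting $(H-h)c$ from $M_h$ lowers every true or estimated $Q_h$ by $(H-h)c$ and every $V_h$ by $(H-h+1)c$. The policies, worst-case transitions and gaps are unchanged. A policy with zero penalty now has nonnegative values, so $0\le Q_h^*\le M_h\le H$. By backward induction, all $Q_h^k$ and $V_h^k$ take values in $[0,H]$.

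Work on the events of Lemmas A.2 and A.3. At a visited pair, Lemma A.1 and (4.2) show that the empirical and true backups of $V_{h+1}^k$ differ by at most $b_h^k$. Therefore
$$
\min\{T_hV_{h+1}^k,\ M_h\}\ \le\ Q_h^k\ \le\ T_hV_{h+1}^k+2b_h^k.\tag{A.1}
$$
This also holds at an unvisited pair, where $Q_h^k=M_h\le H\le2b_h^k$ and $T_hV^k_{h+1}\ge0$.

*The lower bound in (A.1) gives optimism.* Fix any policy $\pi$. If $V_{h+1}^k\ge V_{h+1}^\pi$, then $Q_h^k\ge\min\{Q_h^\pi,M_h\}=Q_h^\pi$, and (4.4) gives $V_h^k\ge V_h^\pi$. Induction and a supremum over $\pi$ yield $V_1^k\ge V_1^*$.

*The upper bound in (A.1) controls the gap.* Take $\pi=\pi^k$ and put $e_h=V_h^k-V_h^\pi$. The distribution $P_h^{w,\pi}(x)$ is optimal in (3.1) for $V_{h+1}^\pi$ and feasible for $V_{h+1}^k$. Its divergence penalty therefore cancels:
$$
(T_hV_{h+1}^k-T_hV_{h+1}^\pi)(x)\le\mathbb E_{P_h^{w,\pi}(x)}e_{h+1}.
$$
The policy penalty cancels too, since $V_h^k$ and $V_h^\pi$ use the same policy. Thus
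$$
e_h(s)=\mathbb E_{a\sim\pi_h(s)}\big[(Q_h^k-Q_h^\pi)(s,a)\big]\le\mathbb E_{a\sim\pi_h(s)}\big[2b_h^k(s,a)+\mathbb E_{P_h^{w,\pi}(s,a)}e_{h+1}\big].
$$
Iterating, with $e_{H+1}=0$, gives
$$
0\le\mathrm{gap}_k\le e_1(s_1)\le2\sum_{h=1}^H\mathbb E_{\mathrm q_h^{\pi^k}}\big[b_h^k\big].
$$

*Square, then change measure.* Apply Cauchy–Schwarz, then Assumption 5.2, then (4.2) with the inequality $1/\max\{m,1\}\le3/(m+2)$ for integers $m\ge0$:
$$
\mathrm{gap}_k^2\le4H\sum_h\mathbb E_{\mathrm q_h^{\pi^k}}\big[(b_h^k)^2\big]\le4HC_{vr}\sum_h\mathbb E_{\mathrm d_h^{\pi^k}}\big[(b_h^k)^2\big]\le12HC_{vr}B^2\sum_hy_h^k.
$$
Summing over $k$ and using Lemma A.3 proves the first bound in (5.1). The second follows from $\mathrm{Regret}(K)^2\le K\sum_k\mathrm{gap}_k^2$. The three rates follow by substituting $B$ from Section 4.2. $\square$

### A.3. Proofs of the Technical Lemmas

*Proof of Lemma A.1.* The formulas are known (He et al., 2025). We check each by exhibiting a minimizer. Both sides commute with adding constants, so assume $0\le v\le H$.

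**TV.** Let $u=\min\{v,\min v+\beta\}$. Since $u\le v$ and $\operatorname{osc}(u)\le\beta$, (1.1) gives $\mathbb E_Pv+\beta\mathrm{TV}(P,p)\ge\mathbb E_pu$. Equality holds when $P$ is obtained from $p$ by moving all the mass on $\{v>u\}$ to a minimizer of $v$. The Lipschitz bound follows from (1.1) and $\operatorname{osc}(u)\le H$.

**KL.** Let $Z=\mathbb E_pe^{-v/\beta}$ and $P^\star=pe^{-v/\beta}/Z$. The objective in (3.1) equals $-\beta\ln Z+\beta\mathrm{KL}(P\|P^\star)$, which is smallest at $P^\star$. By (1.1), $Z$ is $1$-Lipschitz in $p$ with respect to TV. It lies in $[e^{-H/\beta},1]$, where the logarithm is $e^{H/\beta}$-Lipschitz.

**$\chi^2$.** For any $u\le v$ and any distribution $P=wp$, completing the square gives
$$
\begin{aligned}
\mathbb E_Pv+\beta\chi^2(P\|p)&\ge\mathbb E_pu+\mathbb E_p\big[(w-1)(u-\mathbb E_pu)+\beta(w-1)^2\big]\\
&\ge\mathbb E_pu-\tfrac1{4\beta}\mathrm{Var}_p(u).
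\end{aligned}\tag{A.2}
$$
By continuity, there is $\alpha>0$ with $\mathbb E_p(\alpha-v)_+=2\beta$. Take $u=\min\{v,\alpha\}$ and $w=(\alpha-u)/(2\beta)$. Then $w$ is a density with respect to $p$, it vanishes where $u\ne v$, and $w-1=-(u-\mathbb E_pu)/(2\beta)$. Both inequalities in (A.2) are therefore equalities. Since $v-u\in[0,H]^{\mathcal S}$, the formula follows.

For this $u$, let $g=u-(u-\mathbb E_pu)^2/(4\beta)$, so that $\rho_p(v)=\mathbb E_pg$. Applying (A.2) at $p'$ and using $\mathrm{Var}_{p'}(u)\le\mathbb E_{p'}(u-\mathbb E_pu)^2$ gives $\rho_{p'}(v)\ge\mathbb E_{p'}g$. As $-H^2/(4\beta)\le g\le H$, (1.1) yields $\rho_p(v)-\rho_{p'}(v)\le L\,\mathrm{TV}(p,p')$. Exchanging $p$ and $p'$ completes the proof. $\square$

*Proof of Lemma A.2.* We use the standard union bound over subsets (Weissman et al., 2003). For each $(h,x)$, draw $K$ independent samples from $P_h^o(x)$ in advance, and let the $j$-th visit use the $j$-th sample. This leaves the law of the process unchanged.

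Fix $(h,x)$, $n\in[K]$ and $U\subseteq\mathcal S$. By Lemma B.1, the frequency of $U$ among the first $n$ samples exceeds its mean by more than $\sqrt{S\iota/(2n)}$ with probability at most $e^{-S\iota}$. The total failure probability is at most $SAHK(2e^{-\iota})^S\le\delta$. $\square$

*Proof of Lemma A.3.* Fix $h$ and define
$$
\Phi_k=\prod_x\frac1{n_h^k(x)+1},\qquad\text{so that}\qquad\Phi_0=1,\quad\Phi_K\ge(K+1)^{-SA}.
$$
The history $\mathcal F_{k-1}$ of the first $k-1$ episodes determines $\pi^k$ and $y_h^k$. Given this history, episode $k$ visits $x$ at step $h$ with probability $\mathrm d_h^{\pi^k}(x)$. That visit multiplies $\Phi_{k-1}$ by $1-1/(n_h^{k-1}(x)+2)$. Hence
$$
\mathbb E[\Phi_k\mid\mathcal F_{k-1}]=(1-y_h^k)\,\Phi_{k-1}\le e^{-y_h^k}\,\Phi_{k-1},
$$
and so $\mathbb E\big[\Phi_K\exp(\sum_ky_h^k)\big]\le1$. By Markov's inequality, with probability at least $1-\delta/H$,
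$$
\sum_ky_h^k\le\ln(H/\delta)+SA\ln(K+1)\le SA\,\iota.
$$
A union bound over $h$ completes the proof. $\square$

### A.4. Proof of the Counterexample

*Proof of Proposition 5.4.* Here $c>0$. Let $\gamma=\min\{c,1\}$, and give the two actions rewards $r_1=(1,1-\gamma)$ and $r_2=(1,1)$. With one state, $\rho_p(v)=v$ and $C_{vr}=1$.

In every episode, $Q_2^k=(1,1)$ and $V_2^k=1+c$. Since $r_1(a)+1+c\ge2$ for both actions, truncation gives $Q_1^k=(2,2)$. Thus $\pi^k$ is always the uniform policy.

Now give the first action probability $\frac12+t$ at step 1. The true value equals a constant plus $\gamma t-\Omega(\frac12+t,\frac12-t)$. By symmetry of $\Omega$, its derivative at $t=0$ is $\gamma>0$. So every episode has the same positive gap. $\square$

## B. Auxiliary Lemma

**Lemma B.1** (Hoeffding, 1963, Theorem 1). If $X_1,\dots,X_n$ are independent random variables in $[0,1]$ with average $\bar X$, then $\mathbb P(\bar X-\mathbb E\bar X\ge t)\le e^{-2nt^2}$ for every $t>0$.
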